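# Optimal Bayes Risk Lower Bounds for Sensitive Realizable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the Bayes risk of a realizable model can be when the model is lower Lipschitz in its $k$ parameters and has VC dimension $d>k$. A rate-distortion argument of Nokleby and Beirami bounds the zero-one risk of such models below by $\Omega(n^{-d/k})$. We show that the fastest achievable convergence rate is exactly $\kappa/(n\log n)$, where $\kappa$ solves $\sum_{i=1}^d e^{-i/\kappa}=k$. In particular, the rate $1/n$ can be beaten at all large sample sizes. For one parameter and VC dimension two, $e^{1/\kappa}$ is the golden ratio. The lower bound rests on a version of Sauer's lemma that counts labelings by the times of a predictor's last $d$ mistakes. We also show that the best lower bound valid at every large $n$ has order $(\log n/n)^{d/k}$, so the rate-distortion exponent cannot be improved. Finally, we remove the prior and find the largest possible Hausdorff dimension of the set of targets on which a learner makes $c\log\log n$ mistakes.

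## 1. Introduction

A basic problem in learning theory is to explain how quickly error decays for one fixed data source. For realizable classes of VC dimension $d$, the Bayes risk is $O(d/n)$ under every prior (Haussler et al., 1994). A matching lower bound needs an assumption on the source, since a finitely supported prior is learned exponentially fast. A natural assumption is that the target has $k$ continuous parameters, each of which visibly affects the classifier.

Two lines of work bear on this problem. The first bounds the Bayes risk through information measures. Haussler et al. (1994) compare the probability of a mistake with the information carried by a label. Haussler and Opper (1997) bound mutual information through the prior mass of small balls. Xu and Raginsky (2020) bound the minimum excess risk from above, and Hafez-Kolahi et al. (2021) study it with rate-distortion theory. Closest to our work, Nokleby and Beirami (2021) introduce a lower Lipschitz condition, called *sensitivity*, and prove that it forces plug-in risk $\Omega(n^{-d/k})$. This has the right order when $d=k$. When $d>k$, as in their example of half-spaces, it leaves a polynomial gap.

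The second line proves lower bounds in which the distribution does not change with $n$. Schuurmans (1997), Antos and Lugosi (1998) and Bousquet et al. (2021) show that, for sufficiently rich classes, every learner has error at least a constant times $1/n$ infinitely often under *some* distribution. These results do not say what happens under a given distribution and prior.

In this paper we find what sensitivity and the VC dimension imply about the Bayes risk when $d>k$. We prove stronger lower bounds and construct models that attain them.

### 1.1 Summary of Contributions

Section 2 describes the setting, and Section 3 states the two main results: the optimal rate $\kappa/(n\log n)$, and the optimal bound $(\log n/n)^{d/k}$ at individual sample sizes. Both lower bounds apply to all prediction rules, and both are matched by plug-in rules. In Section 4, we prove that every rule almost surely makes at least $\kappa\log\log N-O(1)$ mistakes on $N$ samples. In Section 5, we construct a model that attains this bound and has risk at most $(\kappa+o(1))/(n\log n)$. Section 6 treats individual sample sizes. In Section 7, we give a sharp prior-free bound for every VC class and input distribution. The longer proofs are in Appendix A.

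## 2. Problem Formulation

**Notation.** Logarithms are natural unless a base is shown. We write $a_n=\Omega(b_n)$ if $\liminf a_n/b_n>0$. Implied constants may depend on the model, and in almost sure statements they may be random.

For $w\in[0,1)^k$, let $b(w)$ list the first binary digits of the $k$ coordinates, then their second digits, and so on. We use terminating expansions where there is a choice. If $W$ is uniform, then $b(W)$ consists of independent fair bits. Every eventually zero sequence equals $b(w)$ for some $w$. If $\ell(w,v)$ is the length of the common prefix of $b(w)$ and $b(v)$, then

$$\|w-v\|_\infty\le 2^{1-\ell(w,v)/k}.\tag{1}$$

### 2.1 Bayesian Learning of Realizable Models

A *model* consists of Borel subsets $\mathcal X$ and $\mathcal W$ of Euclidean spaces, distributions $P_X$ and $P_W$, and classifiers $f_w:\mathcal X\to\{0,1\}$ that are jointly Borel in $(w,x)$. Countable input spaces are identified with subsets of $\mathbb R$. The parameter $W\sim P_W$ and the inputs $X_1,X_2,\ldots\sim P_X$ are independent. The labels are $Y_i=f_W(X_i)$, and the training set is $Z^n=((X_i,Y_i))_{i\le n}$. The *discrepancy* between two parameters is

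$$\rho(w,v):=\mathbb P[f_w(X)\ne f_v(X)].$$

A *prediction rule* guesses $Y_{n+1}$ from $Z^n$, $X_{n+1}$ and an independent random seed, by a Borel map for each $n\ge0$. It may depend on the model.

**Definition 1 (Risks and mistakes).** For a prediction rule, let $e_n(w)$ be the probability of a wrong guess of $Y_{n+1}$ when $W=w$. Let $M_N$ be the number of wrong guesses among $Y_1,\dots,Y_N$. The *minimum excess risk* and the *plug-in Bayes risk* are

$$\mathrm{MER}_n:=\inf\mathbb E[e_n(W)],\qquad E_n:=\inf\mathbb E[\rho(W,\widehat W)].$$

The first infimum is over prediction rules, and the second is over estimators $\widehat W\in\mathcal W$ based on $Z^n$.

Every estimator defines a prediction rule, so $\mathrm{MER}_n\le E_n$.

### 2.2 Sensitive Models

**Definition 2 (Sensitivity; Nokleby and Beirami, 2021).** A model is *sensitive* if there is $\mu>0$ such that

$$\mathbb E[\rho(W,V)]\ge\mu\,\mathbb E\|W-V\|_\infty$$

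for every absolutely continuous kernel $P_{V|W}$. We write $\mathcal M(k,d)$ for the sensitive models in which $\mathcal W\subset\mathbb R^k$, the prior has a density, and $\{f_w\}$ has VC dimension at most $d$.

Nokleby and Beirami write $d_w$ and $d_{\mathrm{vc}}$ for $k$ and $d$. The sensitive models that we construct have a uniform prior and satisfy $\rho(w,v)\ge\mu\|w-v\|_\infty$ for *all* $w,v$. Our lower bounds need only the following property, which does not refer to coordinates.

**Definition 3 (Diffuse model).** For $\alpha>0$, a model is *$\alpha$-diffuse* if, for $P_W$-almost every $w$,

$$C(w):=\sup_{z>0}z^{-\alpha}P_W\{v:\rho(w,v)\le z\}<\infty.$$

**Lemma 4.** Every model in $\mathcal M(k,d)$ is $k$-diffuse.

## 3. Optimal Risk Bounds

For $d\in\{1,2,\dots,\infty\}$ and $0<\alpha<d$, let $\kappa(\alpha,d)$ be the unique positive solution of

$$\sum_{i=1}^d e^{-i/\kappa}=\alpha.\tag{2}$$

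It increases with $\alpha$ and decreases with $d$.

**Theorem 5 (Optimal rate and constant).** Let $1\le k<d<\infty$ and $\kappa=\kappa(k,d)$.

(a) In every model in $\mathcal M(k,d)$, every prediction rule satisfies $M_N\ge\kappa\log\log N-O(1)$ almost surely, and

$$\limsup_{n\to\infty}\,(n\log n)\,\mathrm{MER}_n\ge\kappa.$$

(b) There is a model in $\mathcal M(k,d)$ in which some rule satisfies $M_N\le\kappa\log\log N+O(1)$ almost surely, and

$$E_n\le\frac{\kappa+o(1)}{n\log n}.$$

Part (a) also holds for $d=\infty$, where $\kappa=1/\log(1+1/k)$. Letting $d\to\infty$ in part (b) shows that this constant is optimal as well.

A weaker form of the risk bound in (a) follows from known tools. The comparison of Haussler et al. (1994) gives $I(Z^N;W)\le\sum_{n<N}h(\mathrm{MER}_n)$, where $h$ is the binary entropy. Sensitivity gives $I(Z^N;W)\ge(k-o(1))\log N$. Together they yield the bound with $k$ in place of $\kappa$.

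The new content of Theorem 5 is that the order $1/(n\log n)$ is attainable, together with the exact constant and the almost sure bound. The constant always exceeds $k$, and it can be much larger. When $d=k+1$, equation (2) reads $\sum_{i\le d}(1-e^{-i/\kappa})=1$, so $\kappa\sim k^2/2$ as $k\to\infty$.

The upper limit in (a) cannot be replaced by a lower limit. The next theorem says exactly how far a learning curve can dip.

**Theorem 6 (Optimal bound at every sample size).** Let $1\le k<d<\infty$, and let $(a_n)$ be a positive sequence. Then $E_n=\Omega(a_n)$ holds in every model in $\mathcal M(k,d)$ if and only if

$$a_n=O\big((\log n/n)^{d/k}\big).$$

The same is true with $\mathrm{MER}_n$ in place of $E_n$.

Thus the $\Omega(n^{-d/k})$ bound can be improved by the factor $(\log n)^{d/k}$, and by no more.

## 4. Bounding the Mistake Times

In an $\alpha$-diffuse model, the first $n$ labels carry at least about $\alpha\log n$ nats. Sauer's lemma caps this information at about $d\log n$. We obtain a lower cap when the learner has not erred recently.

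Fix a map from finite binary strings to $\{0,1\}$, viewed as a predictor of the next bit. Position $t$ is a *mistake* of a string $y$ if $y_t$ differs from the prediction made from $y_1,\dots,y_{t-1}$. Let $\tau_i(y)$ be the position of the $i$-th latest mistake of $y$, or $0$ if there are fewer than $i$ mistakes.

**Lemma 7 (Sauer's lemma with mistake times).** Let $\mathcal F\subset\{0,1\}^n$ have VC dimension at most $d<\infty$. Let $T_1,\dots,T_d$ be nonnegative integers with $\tau_i(y)\le T_i$ for all $y\in\mathcal F$ and $i\le d$. Then

$$|\mathcal F|\le\prod_{i=1}^d(1+T_i).$$

*Proof.* We adapt the usual induction for the lemma of Sauer (1972). If $d=0$, then $|\mathcal F|\le1$. Let $d\ge1$ and $\mathcal F\neq\emptyset$. Let $\mathcal B_t$ be the set of $u\in\{0,1\}^{t-1}$ such that both $u0$ and $u1$ are prefixes of members of $\mathcal F$. A binary tree has one more leaf than it has branching nodes, so

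$$|\mathcal F|=1+\sum_t|\mathcal B_t|.$$

If $u\in\mathcal B_t$, then some $y\in\mathcal F$ extends $u$ and has a mistake at $t$. Hence $t\le T_1$, and $\tau_i(u)\le\tau_{i+1}(y)\le T_{i+1}$ for $i<d$. If $\mathcal B_t$ shatters $S$, then $\mathcal F$ shatters $S\cup\{t\}$, so $\mathcal B_t$ has VC dimension at most $d-1$. By induction, $|\mathcal F|\le1+T_1\prod_{i=2}^d(1+T_i)$, which implies the claim. ∎

The lemma holds for every predictor and does not involve the total number of mistakes. It limits how long a learner can go without making another one.

**Theorem 8.** Let a model be $\alpha$-diffuse and have VC dimension at most $d$, where $0<\alpha<d\le\infty$. Then every prediction rule satisfies

$$M_N\ge\kappa(\alpha,d)\log\log N-O(1)\quad\text{almost surely}.$$

The proof is in the appendix. For finite $d$, it compares the two estimates of information just before each mistake, and finds that the mistake times $t_1<t_2<\cdots$ obey

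$$\alpha\log t_{j+1}\le\log t_j+\dots+\log t_{j-d+1}+O(\log\log t_{j+1}).\tag{3}$$

Equation (2) is the characteristic equation of this recurrence.

*Proof of Theorem 5(a).* The first claim follows from Lemma 4 and Theorem 8. Apply it to the rule that predicts the label of larger posterior probability, for which $\mathbb E M_N=\sum_{n<N}\mathrm{MER}_n$. By Fatou's lemma, this sum is at least $(\kappa-o(1))\log\log N$. The second claim follows because $\sum_{2\le n<N}1/(n\log n)\sim\log\log N$. ∎

### 4.1 Example: One Parameter

Take $k=1$ and $d=2$. Up to logarithmic factors, (3) says that $t_{j+1}\le t_jt_{j-1}$. The logarithms of the mistake times therefore grow no faster than Fibonacci numbers, and

$$\kappa(1,2)=\frac1{\log\frac{1+\sqrt5}2}\approx2.078.$$

For $d=3$ the constant is about $1.641$. It decreases to $1/\log2\approx1.443$ as $d\to\infty$.

## 5. Attaining the Bound

We now build a model in which (3) is essentially an equality. The bits of $w$ are divided among $d$ streams, which are visited cyclically. At each stage there is one rare positive input, and its identity reveals a longer prefix of the current stream. Each stream adds one to the VC dimension.

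A fixed schedule of stages would give a learning curve with peaks of order $1/n$. To flatten them, we let a few bits of $w$ shift the schedule by a uniform random phase. Doubly exponential schedules are familiar from posted-price auctions (Kleinberg and Leighton, 2003), and random phases from online search (Kao et al., 1996). The risk calculation uses the missing-mass formula for memorization, as in Hutter (2021).

Fix integers $k,d\ge1$ and a real $\alpha\in(0,d)$. Put $\kappa=\kappa(\alpha,d)$ and $r=e^{1/\kappa}$. Choose positive integers $q$ and $B$ with

$$2^q>r,\qquad d(B-q-1)\ge\alpha B,\tag{4}$$

and define

$$g(u):=r^u+Bu,\qquad\epsilon(u):=2^{-g(u)-1}.$$

**Blocks.** Let $W$ be uniform on $[0,1)^k$. Parse $b(w)$ into consecutive blocks $j=1,2,\dots$ as follows. Block $j$ starts with $q$ *clock bits*. Let $\theta_j\in[0,1)$ be the number whose binary digits are the clock bits of blocks $1,\dots,j$. Set

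$$s_j:=\lceil g(j+\theta_j)\rceil-(q+1)j\quad(j\ge1),\qquad s_j:=0\quad(j\le0).$$

The remaining $s_j-s_{j-d}$ bits of block $j$ are its *payload*. A block is *zero* if all its bits are zero. Given the earlier blocks, there is exactly one possible zero block.

**Classifiers.** The *stage-$j$ token* $x_j(w)$ records the index $j$, the clock bits of blocks $1,\dots,j$, and the payloads of blocks $j,j-d,j-2d,\dots$. These payloads have $s_j$ bits in total, and the token determines block $j$. The input space consists of all tokens and one dummy point. Let $f_w$ be the indicator of $\{x_j(w):j\ge1\}$.

**Input distribution.** A stage-$j$ token has probability $0$ if its block $j$ is zero, and probability $\epsilon(j+\theta_j)$ otherwise. This depends only on the token. The dummy point receives the remaining mass.

**Theorem 9.** This model is well defined and has the following properties.

(a) Its VC dimension is $d$.

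(b) There is $c_0>0$ such that $\rho(w,v)\ge c_0\,2^{-\ell(w,v)/\alpha}$ for all $w\ne v$.

(c) Consider the rule that predicts $1$ exactly on inputs already seen with label $1$. For every $w$, it satisfies $M_N\le\kappa\log\log N+O(1)$, both almost surely and in expectation.

(d) $E_n\le(\kappa+o(1))/(n\log n)$.

*Proof of Theorem 5(b).* Take $\alpha=k$ in Theorem 9. By (1) and part (b), $\rho(w,v)\ge(c_0/2)\|w-v\|_\infty$ for all $w,v$. The model therefore lies in $\mathcal M(k,d)$, and parts (c) and (d) give the claims. ∎

## 6. Bounding the Risk at Every Sample Size

For the lower bound in Theorem 6, we apply Le Cam's two-point method inside the cells of a partition.

**Lemma 10.** For every $\alpha$-diffuse model there is $c_1>0$ with the following property. Suppose $\mathcal W$ is partitioned into at most $K$ Borel cells of $\rho$-diameter at most $\Delta<1$, and put $\delta=c_1K^{-1/\alpha}$. Then

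$$\mathrm{MER}_n\ge\tfrac18\min\{\delta(1-\delta)^n,\ \Delta(1-\Delta)^n\}.$$

*Proof.* Choose $C_0>0$ with $\mathbb P[C(W)\le C_0]\ge3/4$, and let $c_1=(8C_0)^{-1/\alpha}$. Given $W$, draw $V$ from the prior conditioned on the cell of $W$. Then $V\sim P_W$ and $\rho(W,V)\le\Delta$.

Cells of mass below $1/(4K)$ have total mass at most $1/4$. So with probability at least $1/2$, we have $C(W)\le C_0$ and the cell of $W$ has mass at least $1/(4K)$. On this event,

$$\mathbb P[\rho(W,V)\le\delta\mid W]\le4KC_0\delta^\alpha=\tfrac12.$$

Hence $\delta<\rho(W,V)\le\Delta$ with probability at least $1/4$.

If $f_w$ and $f_v$ agree on the training inputs and disagree on the test input, any rule errs for one of them. Thus $e_n(w)+e_n(v)\ge\rho(w,v)(1-\rho(w,v))^n$. Average this over $(W,V)$. The function $z(1-z)^n$ is log-concave, so its minimum on $[\delta,\Delta]$ is at an endpoint. ∎

*Proof of Theorem 6, sufficiency.* Haussler (1995) shows that, under any input distribution, a $z$-separated subset of a class of VC dimension $d$ has at most $e(d+1)(2e/z)^d$ elements, for $0<z\le1$. A maximal $(\Delta/2)$-separated set therefore gives a partition as in Lemma 10 with $K=C_d\Delta^{-d}$, where $C_d$ depends only on $d$.

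Use $\alpha=k$ and $\Delta=\gamma\log n/n$, where $\gamma=(d/k-1)/2$. Then $\delta$ is a constant multiple of $(\log n/n)^{d/k}$, and $(1-\delta)^n\to1$. The other term is asymptotic to $\gamma n^{-1-\gamma}\log n$, which is eventually larger because $1+\gamma<d/k$. Hence $E_n\ge\mathrm{MER}_n=\Omega((\log n/n)^{d/k})$. ∎

### 6.1 Example: Paths in Trees

A simpler relative of the model in Section 5 shows that this bound is optimal. Let $\beta=d/k>1$, and let $W$ be uniform on $[0,1)^k$. For $1\le i\le d$, *stream $i$* consists of the bits of $b(w)$ in positions $i,i+d,i+2d,\dots$. The inputs are the pairs $(i,u)$, with $u$ a nonempty binary string, together with a dummy point. Put $f_w(i,u)=1$ exactly when $u$ is a prefix of stream $i$, and label the dummy point $0$.

Given weights $p_s\ge0$ with $\sum_sp_s\le1$, give each pair $(i,u)$ with $|u|=s$ the probability

$$c_2\big(2^{-\beta s}+p_s2^{-s}\big),\qquad c_2:=(1-2^{1-\beta})/d.$$

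These probabilities sum to at most one, and the dummy point receives the rest.

Among any $d+1$ pairs, two belong to the same stream. A positive label on the longer one (either one, if the lengths agree) determines the label of the other. So the VC dimension is at most $d$.

If $s$ is the first depth at which some stream of $w$ differs from that of $v$, then $\rho(w,v)\ge c_22^{-\beta s}$. Also $\ell(w,v)\ge d(s-1)$, so (1) gives $\|w-v\|_\infty\le2^{1+\beta}2^{-\beta s}$. Thus the model lies in $\mathcal M(k,d)$ for any choice of weights.

*Proof of Theorem 6, necessity.* Suppose that $a_n/(\log n/n)^\beta$ is unbounded. Choose $n_1<n_2<\cdots$ with

$$a_{n_j}\ge4^{\beta j}(\log n_j/n_j)^\beta.$$

Let $m_j$ be the largest integer with $c_22^{-j-m_j}\ge\beta\log n_j/n_j$. By taking each $n_j$ large enough, we may assume $m_1\ge1$ and $m_{j+1}\ge\beta m_j$. Set $p_{m_j}=2^{-j}$, and set all other weights to zero.

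Estimate each stream by its longest prefix observed with label $1$, followed by zeros. With $n_j$ samples, all $d$ positive inputs of depth $m_j$ are observed except with probability at most $dn_j^{-\beta}$. When they are observed,

$$\rho(W,\widehat W)\le2dc_2\sum_{s>m_j}\big(2^{-\beta s}+p_s2^{-s}\big)=O(2^{-\beta m_j}).$$

The maximality of $m_j$ gives $2^{-m_j}=O(2^j\log n_j/n_j)$. Therefore

$$\mathrm{MER}_{n_j}\le E_{n_j}=O\big(2^{\beta j}(\log n_j/n_j)^\beta\big)=O(2^{-\beta j}a_{n_j}),$$

and neither risk is $\Omega(a_n)$. ∎

### 6.2 Example: Half-spaces

Half-spaces through the origin of $\mathbb R^{k+1}$ have $k$ free parameters and $d=k+1$. Under isotropic inputs, $\rho$ is the angle between the normal vectors divided by $\pi$. The uniform prior is then $k$-diffuse, and the sphere splits into $O(\Delta^{-k})$ cells of diameter at most $\Delta$. Lemma 10 with $\Delta=1/n$ recovers the familiar bound $\Omega(1/n)$.

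This argument uses an upper bound on the discrepancy as well as a lower bound. By Theorem 5(b), some additional property of this kind is necessary: sensitivity and the values of $k$ and $d$ do not force risk of order $1/n$, even along a subsequence.

## 7. Bayes Risk vs. Individual Targets

Theorem 8 has a consequence that involves neither a prior nor sensitivity. Fix a class $\{f_w\}$, an input distribution and a prediction rule. For $c>0$, define

$$\mathcal W_c:=\Big\{w:\liminf_{N\to\infty}\frac{\sum_{n<N}e_n(w)}{\log\log N}\le c\Big\},\qquad\mathcal S_c:=\{f_w:w\in\mathcal W_c\}\subset L^1(P_X).$$

The set $\mathcal S_c$ contains every target whose learning curve is eventually at most $c/(n\log n)$. We measure its size by its Hausdorff dimension $\dim_H$ in $L^1(P_X)$, where the distance is $\rho$. Fortnow and Lutz (2002) relate dimension to the *fraction* of errors in sequence prediction. Here that fraction tends to zero, and the answer depends on the VC dimension.

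**Theorem 11.** For every class of VC dimension at most $d$, where $1\le d\le\infty$, every input distribution and every prediction rule,

$$\dim_H\mathcal S_c\le\sum_{i=1}^de^{-i/c}.$$

For every finite $d$ and every $c>0$, some class, distribution and rule attain equality.

*Proof.* Suppose the bound fails. Then there is $\alpha<d$ with $\sum_{i\le d}e^{-i/c}<\alpha<\dim_H\mathcal S_c$. In particular, $\kappa(\alpha,d)>c$. The set $\mathcal W_c$ is Borel, and $w\mapsto f_w$ is a Borel map into the complete separable space $L^1(P_X)$. Hence $\mathcal S_c$ is analytic.

We use Frostman's lemma in the following form (Howroyd, 1995; Mattila, 1995, Chapter 8). If an analytic subset of a complete separable metric space has dimension greater than $\alpha$, then it carries a probability measure under which every ball of radius $z$ has mass at most $Cz^\alpha$, for some constant $C$.

By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), the Borel surjection $\mathcal W_c\to\mathcal S_c$ has a universally measurable right inverse. Pushing the Frostman measure through this inverse gives an $\alpha$-diffuse prior concentrated on $\mathcal W_c$. By Theorem 8, Fubini's theorem and Fatou's lemma, almost every $w$ under this prior satisfies

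$$\liminf_{N\to\infty}\frac{\sum_{n<N}e_n(w)}{\log\log N}\ge\kappa(\alpha,d)>c.$$

This contradicts the definition of $\mathcal W_c$.

For equality, apply Theorem 9 with $\alpha=\sum_{i\le d}e^{-i/c}$, so that $\kappa=c$. By part (c), $\mathcal S_c$ is the whole class. By part (b), a subset of diameter $z$ has prior mass at most $(z/c_0)^\alpha$. The diameters $z_i$ of any countable cover therefore satisfy $\sum_iz_i^\alpha\ge c_0^\alpha$, so $\dim_H\mathcal S_c\ge\alpha$. ∎

Without any VC assumption the bound is $1/(e^{1/c}-1)$. In particular, the targets that a given rule learns at rate $o(1/(n\log n))$ always form a set of dimension zero.

## 8. Conclusion

When the VC dimension equals the number of parameters, sensitivity forces Bayes risk of order $1/n$. We have shown that one extra unit of VC dimension changes the fastest possible rate to $\kappa/(n\log n)$, and that the best bound at individual sample sizes is then $(\log n/n)^{d/k}$. Our results are asymptotic, and the extremal models are built for the purpose. They show that any stronger lower bound must use properties beyond sensitivity and VC dimension.

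## Appendix A. Remaining Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 4.* We first show that $\rho(w,v)\ge\mu\|w-v\|_\infty$ for $P_W\otimes P_W$-almost every pair. If not, there is $\delta>0$ such that the set $A$ of those $w$ for which

$$G_w:=\{v:\rho(w,v)\le\mu\|w-v\|_\infty-\delta\}$$

has positive prior mass satisfies $P_W(A)>0$.

Fix $0<\gamma<\delta P_W(A)$. Since $(\mathcal W,\rho)$ is separable, the ball of radius $\gamma$ about $w$ has positive prior mass for almost every $w$. Given $W=w$, draw $V$ from the prior conditioned on $G_w$ if $w\in A$, and conditioned on this ball otherwise. This kernel is absolutely continuous, and almost surely

$$\rho(W,V)+\delta\,\mathbb I[W\in A]\le\mu\|W-V\|_\infty+\gamma.$$

Taking expectations and using sensitivity gives $\delta P_W(A)\le\gamma$, a contradiction.

It follows that, for almost every $w$ and all $z>0$,

$$P_W\{v:\rho(w,v)\le z\}\le P_W\{v:\|w-v\|_\infty\le z/\mu\}.$$

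By the Lebesgue differentiation theorem, for almost every $w$ the right side is $O(z^k)$ as $z\to0$. It is also at most one, so $C(w)<\infty$. ∎

### A.2 Proofs for Section 4

*Proof of Theorem 8.* By conditioning on the seed, we may assume that the rule is deterministic. Given $X^n$, it is then a next-bit predictor for the labels. Put $r=e^{1/\kappa(\alpha,d)}$, so that $\sum_{i\le d}r^{-i}=\alpha$.

**Step 1: the labels are informative.** Let $\pi_n$ be the prior mass of the parameters consistent with $Z^n$. For an independent $V\sim P_W$,

$$\mathbb E[\pi_n\mid W=w]=\mathbb E(1-\rho(w,V))^n\le\int_0^\infty ne^{-nz}\,\mathbb P[\rho(w,V)\le z]\,dz\le\frac{C(w)\Gamma(\alpha+1)}{n^\alpha}.$$

Apply Markov's inequality and the Borel–Cantelli lemma conditionally on $W$. Almost surely,

$$\pi_{2^m}\le(m+2)^2\,2^{-\alpha m}\quad\text{for all large }m.\tag{5}$$

**Step 2: the mistake times limit the information.** Let $\mathcal F$ be the set of labelings of $X^n$ realized by the class. Given $X^n$, the probability of the observed labeling is $\pi_n$. So for every $\Phi\ge0$, which may depend on $X^n$,

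$$\mathbb E[\Phi(Y^n)/\pi_n\mid X^n]\le\sum_{y\in\mathcal F}\Phi(y).\tag{6}$$

Assume for now that $d<\infty$, and let $n=2^m$. Define

$$\lambda_i(y):=\lceil\log_2(1+\tau_i(y))\rceil\in\{0,\dots,m+1\},\qquad\Phi(y):=2^{-\sum_{i\le d}\lambda_i(y)}.$$

By Lemma 7 with $T_i=2^{\lambda_i}-1$, at most $2^{\sum_i\lambda_i}$ labelings share a given vector $(\lambda_1,\dots,\lambda_d)$. The right side of (6) is therefore at most $(m+2)^d$. By Markov's inequality and Borel–Cantelli, almost surely $\Phi(Y^{2^m})/\pi_{2^m}\le(m+2)^{d+2}$ for all large $m$. Together with (5), this gives

$$\alpha m\le\sum_{i=1}^d\lambda_i(Y^{2^m})+(d+4)\log_2(m+2)\quad\text{for all large }m.\tag{7}$$

**Step 3: the recurrence.** Fix an outcome for which (7) holds. There are infinitely many mistakes, since otherwise the $\lambda_i$ would stay bounded. Let $t_1<t_2<\cdots$ be their times, and put $\sigma_j=\log_2t_j$.

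For large $j$, choose $m$ with $2^m<t_{j+1}\le2^{m+1}$. The mistakes up to time $2^m$ are among $t_1,\dots,t_j$, so $\lambda_i(Y^{2^m})\le\sigma_{j+1-i}+1$. Then (7) yields

$$\alpha\sigma_{j+1}\le\sum_{i=1}^d\sigma_{j+1-i}+O(\log(\sigma_{j+1}+2)).\tag{8}$$

For large $j$ the error term is at most $\alpha\sigma_{j+1}/2$. Hence $\sigma_{j+1}\le(2d/\alpha)\sigma_j$, and so the error term is $O(j)$.

Put $v_j=r^{-j}\sigma_j$. The weights $r^{-i}/\alpha$ sum to one, so (8) gives

$$v_{j+1}\le\sum_{i=1}^d\frac{r^{-i}}\alpha\,v_{j+1-i}+O(jr^{-j})\le\max_{i\le j}v_i+O(jr^{-j}).$$

The errors are summable, and thus $\sigma_j=O(r^j)$. Finally, $N<t_{M_N+1}$ gives $\log N=O(r^{M_N})$. Taking logarithms proves the theorem for finite $d$.

**Step 4: the case $d=\infty$.** Here $r=1+1/\alpha$. Let $\omega(t)=1/(t(1+\log_2t)^2)$, and let $\Phi(y)$ be the product of $\omega(t)$ over the mistakes $t$ of $y$. A labeling is determined by its set of mistakes, so the right side of (6) is at most $\prod_{t\ge1}(1+\omega(t))<\infty$. As in Step 2, almost surely

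$$\alpha m\le-\log_2\Phi(Y^{2^m})+4\log_2(m+2)\quad\text{for all large }m.$$

Again there are infinitely many mistakes. Put $S_j=\sum_{i\le j}(\sigma_i+2\log_2(1+\sigma_i))$. Choosing $m$ as in Step 3 gives $\alpha\sigma_{j+1}\le S_j+O(\log(\sigma_{j+1}+2))$. Hence $\sigma_{j+1}=O(S_j+1)$ and

$$S_{j+1}\le rS_j+O(\log(S_j+2)).$$

So $S_j$ grows at most exponentially, and the error term is $O(j)$. Dividing by $r^{j+1}$ and summing shows that $\sigma_j\le S_j=O(r^j)$. We conclude as before. ∎

### A.3 Proofs for Section 5

*Proof of Theorem 9.* All constants in this proof are independent of $w$ and $j$. Let $\theta=\lim_j\theta_j\in[0,1]$. We have $0\le\theta-\theta_j\le2^{-qj}$. Since $g$ is increasing and convex and $2^q>r$,

$$0\le g(j+\theta)-g(j+\theta_j)\le2^{-qj}g'(j+1)\longrightarrow0.\tag{9}$$

**The model is well defined.** By (4), $B\ge q+2$. Since $\theta_j$ is nondecreasing and $g'\ge B$, we get $s_1\ge1$ and $s_{j+1}\ge s_j+1$ for $j\ge1$. Every payload therefore has positive length.

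At stage $j$ there are $2^{qj}$ strings of clock bits. Each belongs to $2^{s_j}$ tokens, and

$$2^{s_j}\epsilon(j+\theta_j)\le2^{-(q+1)j}.$$

So stage $j$ has total mass at most $2^{-j}$, and all tokens together have mass at most one.

**Part (a).** No shattered set contains the dummy point. Among any $d+1$ tokens there are two, $x$ and $x'$, whose stages $i\le j$ are congruent modulo $d$. If $f_w(x')=1$, then $x_j(w)=x'$. This determines $x_i(w)$, and hence $f_w(x)$. So the $d+1$ tokens are not shattered.

Conversely, $x_1(w),\dots,x_d(w)$ are shattered. Block lengths depend only on the clock bits, so the first $d$ payloads can be changed independently.

**Part (b).** Let $L_{j-1}$ be the total length of the first $j-1$ blocks of $w$. For $j>d$, the payload lengths of these blocks telescope to $\sum_{i=1}^ds_{j-i}$. Using (9), then (2), then (4),

$$
\begin{aligned}
L_{j-1}&\ge\sum_{i=1}^d\big[g(j-i+\theta)-(q+1)(j-i)\big]-O(1)\\
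&\ge\alpha r^{j+\theta}+d(B-q-1)j-O(1)\\
&\ge\alpha\,g(j+\theta_j)-O(1).
\end{aligned}
$$

After enlarging the constant, the final bound also holds for $j\le d$. Hence there is $c_0>0$ such that

$$\epsilon(j+\theta_j)\ge c_0\,2^{-L_{j-1}/\alpha}\quad\text{for all }j\text{ and }w.\tag{10}$$

Let $w\ne v$, and let $j$ be the first index at which their blocks differ. Then $\ell(w,v)\ge L_{j-1}$. The two blocks cannot both be zero, so suppose that the block of $w$ is nonzero. The token $x_j(w)$ has mass $\epsilon(j+\theta_j)$, where $\theta_j$ is computed from $w$. It is labeled $1$ by $f_w$ and $0$ by $f_v$. Now (10) gives the claim.

**Part (c).** The rule errs exactly at the first appearance of each $x_j(w)$, and this token has mass at most $2^{-r^j}$. Call stage $j$ *early* if its token appears by time $2^{r^j/2}$. This has probability at most $2^{-r^j/2}$, so the number $R$ of early stages has finite expectation. Any other stage that appears by time $N$ satisfies $r^j<2\log_2N$. For $N\ge2$, therefore,

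$$M_N\le\kappa\log(2\log_2N)+R.$$

**Part (d).** We define an estimator through strings $U_1,U_2,\dots$. If the sample contains a stage-$j$ token with label $1$, let $U_j$ be the block $j$ that it records. Otherwise let $U_j$ be a string of $q+s_j-s_{j-d}$ zeros. Here the lengths are computed by taking as clock bits the first $q$ bits of each of $U_1,\dots,U_{j-1}$, followed by $q$ zeros. The concatenation $U_1U_2\cdots$ is eventually zero, so it equals $b(\widehat W)$ for some $\widehat W\in[0,1)^k$.

Let $J$ be the first index such that block $J$ of $W$ is nonzero and $x_J(W)$ is absent from the sample. It is finite almost surely. By induction, the first $J-1$ blocks of $\widehat W$ equal those of $W$, and block $J$ of $\widehat W$ is zero.

From now on, $\theta_j$ and $\theta$ refer to $W$, and $\theta_0=0$. The tokens of $W$ and $\widehat W$ agree before stage $J$, and $x_J(\widehat W)$ has mass zero. At later stages, the clock values of both parameters are at least $\theta_{J-1}$. Since $\epsilon$ is decreasing,

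$$\rho(W,\widehat W)\le\epsilon(J+\theta_J)+2\sum_{j>J}\epsilon(j+\theta_{J-1}).$$

For $j>J\ge2$ we have $\theta_{J-1}\ge\theta-1/2$, and thus $j+\theta_{J-1}\ge J+\theta+(j-J)/2$. By convexity of $g$,

$$\sum_{j>J}\epsilon(j+\theta_{J-1})\le\epsilon(J+\theta)\sum_{i\ge1}2^{-ig'(J)/2}.$$

The last sum tends to zero as $J\to\infty$. Combine this with (9), and use $\rho\le1$ when $J=1$. We obtain a deterministic sequence $\eta_j\ge0$, independent of $n$ and tending to zero, such that

$$\rho(W,\widehat W)\le(1+\eta_J)\,\epsilon(J+\theta).\tag{11}$$

The event $J=j$ requires the sample to miss a token of mass $\epsilon(j+\theta_j)\ge\epsilon(j+\theta)$. Hence

$$\mathbb P[J=j\mid W]\le e^{-n\epsilon(j+\theta)}.\tag{12}$$

Each block starts at a position determined by the preceding bits. The clock bits are therefore independent and fair, and $\theta$ is uniform on $[0,1]$. By (11) and (12),

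$$E_n\le\sum_{j\ge1}(1+\eta_j)\int_0^1\epsilon(j+\theta)e^{-n\epsilon(j+\theta)}\,d\theta=\int_1^\infty(1+\eta_{\lfloor u\rfloor})\,\epsilon(u)e^{-n\epsilon(u)}\,du.$$

Substituting $z=\epsilon(u)$ gives

$$E_n\le\int_0^{\epsilon(1)}\phi(z)e^{-nz}\,dz,\qquad\phi(z):=\frac{1+\eta_{\lfloor u\rfloor}}{g'(u)\log2}.$$

The function $\phi$ is bounded. As $u\to\infty$, we have $g'(u)\sim g(u)/\kappa$ and $g(u)\log2\sim\log(1/z)$. Thus $\phi(z)\sim\kappa/\log(1/z)$ as $z\to0$.

Fix $\gamma\in(0,1)$ and split the integral at $z=n^{-\gamma}$. This yields

$$E_n\le\frac{\kappa+o(1)}{\gamma\,n\log n}+O\big(e^{-n^{1-\gamma}}\big).$$

Letting $\gamma\uparrow1$ proves (d). ∎
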